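# Pseudomonotone vector equilibrium-like problems without Pareto solutions in a separable Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng and Yao proved an existence theorem for pseudomonotone Minty and Stampacchia vector equilibrium-like problems under a closedness hypothesis. We show that smoothness and strict pseudomonotonicity cannot replace this hypothesis. For every infinite-dimensional Banach lattice of criteria and every convex subset of $\ell_2$ with nonempty interior, we construct a $C^\infty$, Lipschitz, strictly pseudomonotone operator for which neither problem has a solution. On a suitable weakly compact convex set, a polynomial of degree four suffices. With the outer map allowed by Ceng and Yao, two criteria suffice on the unit ball. In contrast, both problems are solvable on every nonempty bounded closed convex subset of $\ell_2$ when there is no outer map and each of countably many criteria is continuous and pseudomonotone on $\ell_2$.

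## 1. Introduction and preliminaries

Vector variational inequalities originate with Giannessi [11]. In the scalar case, a continuous pseudomonotone operator has a solution on every nonempty weakly compact convex set [17]. Chen and Hou [8] asked for existence theorems for the strong, or Pareto, vector problem. Answers under additional hypotheses were given in [1, 6, 7, 10, 15].

We work with a special case of the generalized vector equilibrium-like problems (GVELPs) of Ceng and Yao [7], and keep their numbering. Let $H=\ell_2$, with orthonormal basis $e_0,e_1,\dots$, and let $K\subseteq H$ be nonempty and convex. Let $C$ be a closed convex pointed cone in a Banach space $Y$. Consider an operator $T:K\to\mathcal L(H,Y)$ and an outer map $A:K\times\mathcal L(H,Y)\to\mathcal L(H,Y)$. The equilibrium-like function is $\Phi(w,x,y)=\langle w,y-x\rangle$, where $\langle w,d\rangle=w(d)$.

**Problem (I)** (Minty). Find $\bar x\in K$ such that
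$$\langle A(\bar x,T(x)),x-\bar x\rangle\notin-C\setminus\{0\}\quad\text{for all }x\in K.$$

**Problem (III)** (Stampacchia). Find $\bar x\in K$ such that
$$\langle A(\bar x,T(\bar x)),x-\bar x\rangle\notin-C\setminus\{0\}\quad\text{for all }x\in K.$$

Unless an outer map is specified, $A(x,u)=u$.

Theorem 2.3 of [7], which extends [1, Theorem 8], solves both problems for pseudomonotone data under a coercivity condition. It also assumes that all the sets
$$\Gamma(x)=\{y\in K:\langle A(y,T(y)),x-y\rangle\notin-C\setminus\{0\}\}\tag{1.1}$$
are closed. No such assumption appears in the scalar theorem or in the result for the weak problem [7, Theorem 2.5]. One may therefore ask whether regularity of the data can replace it.

The earlier results known to us do not decide this question. Fang and Huang [10] assume either the same closedness or the restrictive implication
$$\langle T(x),y-x\rangle\notin-C\setminus\{0\}\ \Longrightarrow\ \langle T(y),y-x\rangle\in C.$$
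Their results are extended in [6]. The semicontinuity assumed by László [15, Theorem 4.1] again serves to make sets of the form (1.1) closed. Scalarization by a fixed strictly positive functional, as in [16], handles continuous monotone operators and continuous operators on norm compact sets. However, it need not preserve pseudomonotonicity.

We answer the question negatively. Theorems 2.1 and 2.6 give counterexamples with countably many criteria and no outer map. Theorem 2.8 gives one with two criteria and a polynomial outer map. Theorem 3.1 identifies a closedness assumption that does suffice for countably many continuous quasimonotone criteria on $H$. We apply it to vector optimization problems (VOPs).

**Definition 1.1.**

(a) The pair $(T,A)$ is *$C$-pseudomonotone* on $K$ if, for all $x,y\in K$,
$$\langle A(y,T(x)),y-x\rangle\in C\setminus\{0\}\ \Longrightarrow\ \langle A(y,T(y)),y-x\rangle\in C\setminus\{0\}.$$

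(b) The operator $T$ is *strictly $C$-pseudomonotone* on $K$ if, for all distinct $x,y\in K$,
$$\langle T(x),y-x\rangle\in C\ \Longrightarrow\ \langle T(y),y-x\rangle\in C\setminus\{0\}.$$

(c) A map $a:H\to H$ is *pseudomonotone* if $\langle a(x),y-x\rangle\ge0$ implies $\langle a(y),y-x\rangle\ge0$. It is *quasimonotone* if $\langle a(x),y-x\rangle>0$ implies $\langle a(y),y-x\rangle\ge0$ (see [14]).

Part (a) is [7, Definition 2.1(a)] in the present setting. When $A(x,u)=u$, it follows from (b).

Call $x\in K$ a *predecessor* of $y\in K$ if $\langle A(y,T(x)),y-x\rangle\in C\setminus\{0\}$. A point with a predecessor does not solve Problem (I). Under (a), it does not solve Problem (III) either.

**Condition L.** There are unit vectors $c_0,c_1,\dots\in Y$ such that, for every $t\in\ell_1$,
$$\sum_n t_nc_n\in C\iff t_n\ge0\text{ for all }n.$$

The positive cone of every infinite-dimensional Banach lattice satisfies Condition L. Indeed, such a lattice contains a sequence of pairwise disjoint positive unit vectors $c_n$, and the negative part of $\sum t_nc_n$ is $\sum t_n^-c_n$. Examples are $\ell_2$ and $C[0,1]$. In the latter the cone has nonempty interior, as required in [7].

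Assume Condition L. Maps $a_n:H\to H$ with $\sum_n\|a_n(x)\|<\infty$ for all $x$ define an operator by
$$\langle T(x),d\rangle=\sum_n\langle a_n(x),d\rangle c_n.\tag{1.2}$$
We call the $a_n$ its *criteria*. Applying Condition L to $t$ and $-t$ shows that $\sum t_nc_n=0$ only for $t=0$. Hence $\langle T(x),d\rangle\in C\setminus\{0\}$ exactly when all the numbers $\langle a_n(x),d\rangle$ are nonnegative and at least one is positive.

We write $\Lambda x=(2^{-i}x_i)_{i\ge0}$. This operator is compact, and $\langle\Lambda x,x\rangle>0$ for $x\ne0$. We also need two standard facts.

**Lemma 1.2.** *Every closed set $F\subseteq H$ is the zero set of a bounded nonnegative $C^\infty$ function $\theta_F$, each derivative of which is bounded.*

*Proof.* Write $H\setminus F$ as a countable union of open balls with centres $z^j$ and radii $r_j$. Let $\psi\in C^\infty(\mathbf R)$ vanish on $(-\infty,0]$ and be positive elsewhere. Put
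$$\theta_F(x)=\sum_j\varepsilon_j\psi(r_j^2-\|x-z^j\|^2),$$
choosing $\varepsilon_j>0$ so that the derivatives of orders $0,\dots,j$ of the $j$th term are bounded by $2^{-j}$. ∎

**Theorem 1.3** (see [12]). *If $P\subseteq H$ is a nonempty finite-dimensional compact convex set and $s:P\to H$ is continuous, then some $x\in P$ satisfies $\langle s(x),y-x\rangle\ge0$ for all $y\in P$.*

**Remark 1.4.** We explain how the remaining hypotheses of [7, Theorem 2.3] are met when $K$ is bounded and closed.

Give $H$ the topology of uniform convergence on norm compact sets. It is Hausdorff and locally convex, and it agrees with the weak topology on bounded sets. Thus $K$ is compact and the coercivity condition is automatic. All operators $T(x)$ below are compact, so they are continuous for this topology.

Proper quasimonotonicity, as printed in [7, Definition 2.1(d)], would require $\Phi(w,y,y)\ne0$, which no equilibrium-like function satisfies. The proof in [7] uses only that $\Gamma$ is a KKM map, meaning that $\operatorname{conv}F\subseteq\bigcup_{x\in F}\Gamma(x)$ for finite $F\subseteq K$. This always holds here (compare [7, Remark 2.4]). Indeed, if $y\in\operatorname{conv}F$, a convex combination of the vectors $\langle A(y,T(y)),x-y\rangle$, $x\in F$, is zero. They cannot all lie in the convex set $-C\setminus\{0\}$.

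## 2. Nonexistence results for GVELPs

We begin with a polynomial example. Write $x=(p,z)$, where $p=x_0$ and $z=(x_k)_{k\ge1}$. Inequalities between sequences are coordinatewise. Set
$$K_0=\{(p,z):0\le p\le1,\ z\ge0,\ \|z\|\le1\},\qquad\gamma(x)=(1-p)(1-\|z\|^2).$$
The set $K_0$ is convex and weakly compact.

**Theorem 2.1.** *Assume Condition L. There is a continuous polynomial $T:H\to\mathcal L(H,Y)$ of degree four, strictly $C$-pseudomonotone on $K_0$, for which neither Problem (I) nor Problem (III) has a solution on $K_0$.*

*Proof.* Define $T$ by (1.2), where, for $d=(q,v)$ and $k\ge1$,
$$
\begin{aligned}
\langle a_0(x),d\rangle&=(1-\|z\|^2)q,&
\langle a_{2k}(x),d\rangle&=-2^{-k}\gamma(x)v_k,\\
\langle a_1(x),d\rangle&=-\|z\|^2q,&
\langle a_{2k+1}(x),d\rangle&=2^{-k}\bigl(\tfrac1k-\gamma(x)\bigr)z_kv_k.
\end{aligned}
$$
This is a continuous polynomial of degree four.

Let $x=(p,z)$ and $y=(p',z')$ be distinct points of $K_0$. Put $d=y-x=(q,v)$ and suppose that $\langle T(x),d\rangle\in C$. In each case below, the numbers $\langle a_n(y),d\rangle$ that are not mentioned are zero.

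*Case 1: $\gamma(x)>0$.* The criteria $a_0$ and $a_{2k}$ give $q\ge0$ and $v\le0$.

If $z=0$, then $v=z'\ge0$. Hence $v=0$ and $\langle a_0(y),d\rangle=q>0$.

If $z\ne0$, then $a_1$ forces $q=0$, so $v\ne0$. Since $0\le z'\le z$, we have $\gamma(y)\ge\gamma(x)$. Whenever $v_k<0$ we have $z_k>0$, and $a_{2k+1}$ gives $1/k\le\gamma(x)\le\gamma(y)$. For each such $k$,
$$\langle a_{2k}(y),d\rangle>0,\qquad\langle a_{2k+1}(y),d\rangle\ge0.$$

*Case 2: $\gamma(x)=0$.* The criterion $a_{2k+1}$ gives $v_k\ge0$ when $z_k>0$. The same inequality holds when $z_k=0$, because $z'\ge0$. Thus $v\ge0$.

If $\|z\|=1$, then $z'\ge z\ge0$ and $\|z'\|\le1$ force $v=0$. By $a_1$ we have $q<0$, and $\langle a_1(y),d\rangle=-q>0$.

If $\|z\|<1$, then $p=1$. Now $a_0$ gives $q\ge0$, so $q=0$ and $\gamma(y)=0$. Therefore $v\ne0$, and $\langle a_{2k+1}(y),d\rangle>0$ whenever $v_k>0$.

This proves strict $C$-pseudomonotonicity. It remains to find a predecessor $x\in K_0$ of an arbitrary $y=(p,z)\in K_0$.

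1. If $\gamma(y)>0$, choose $k$ with $1/k<\gamma(y)$. Take $x=y+te_k$, with $t>0$ so small that $\gamma(x)>1/k$.
2. If $\|z\|=1$ and $p<1$, take $x=(1,z)$.
3. If $p=1$ and $z\ne0$, take $x=(1,z/2)$.
4. If $y=(1,0)$, take $x=(0,0)$.

These cases cover $K_0$. In each of them, all the numbers $\langle a_n(x),y-x\rangle$ are nonnegative. A positive one is obtained, respectively, for $n=2k$, for $n=1$, for $n=2j+1$ with $z_j>0$, and for $n=0$. ∎

**Remark 2.2.** The sets $\{z=0\}$, $\{p=1\}$ and $\{\|z\|=1\}$ carry three sides of a circulation. The fourth side uses the directions $-e_k$, which are available where $\gamma\ge1/k$. As $\gamma\to0$ these directions tend weakly to zero, so they do not conflict with the outward directions at $\gamma=0$. Moving to ever later coordinates near an exceptional set is an idea borrowed from Bessaga's construction [4].

Theorem 2.1 uses the flat faces of $K_0$. We next construct an operator on the whole space, which will work in particular on a ball. Put
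$$\rho(x)=\Bigl(\sum_{k\ge1}(x_k^+)^2\Bigr)^{1/2},\qquad\Omega=\{x:x_0<0,\ \rho(x)<1\},$$
$$\Omega_k=\{x:x_0\le-1/k,\ \rho(x)\le1-1/k\}\qquad(k\ge1).$$
The function $\rho$ is continuous, so $\Omega$ is open and the $\Omega_k$ are closed subsets of $\Omega$. Every point of $\Omega$ is interior to some $\Omega_k$. Define the closed sets
$$
\begin{aligned}
P_0&=\{x_0\ge0\}\cup\{x_0\ge-1,\ \rho=0\},&P_k&=\{x_k\ge0\}\setminus\Omega,\\
N_0&=\{x_0\le-1\}\cup\{x_0\le0,\ \rho\ge1\},&N_k&=\{x_k\le0\}\cup\Omega_k.
\end{aligned}
$$
In the rest of this construction, $i\ge0$ and $k\ge1$.

**Definition 2.3.** A vector $d$ is *admissible* at $x$ if $x\in P_i$ whenever $d_i>0$, and $x\in N_i$ whenever $d_i<0$. It is *strictly admissible* at $x$ if $x\in P_i\setminus N_i$ whenever $d_i>0$, and $x\in N_i\setminus P_i$ whenever $d_i<0$.

**Lemma 2.4.** *If $d$ is admissible at $x$, then it is strictly admissible at $y=x+d$.*

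*Proof. Case 1: $x\in\Omega$.* Then $x\notin P_k$, so $d_k\le0$ for every $k$. Hence $\rho(y)\le\rho(x)<1$.

Suppose $d_0>0$. Since $x\in P_0$ and $x_0<0$, we have $x_0\ge-1$ and $\rho(x)=0$. Thus $y_0>-1$ and $\rho(y)=0$, which gives $y\in P_0\setminus N_0$. If $d_k<0$, then $y_k<x_k\le0$, so $y\in N_k\setminus P_k$.

Suppose $d_0\le0$. Then $y\in\Omega$, so $y\notin P_k$ for every $k$. If $d_k<0$, then $x_k\le0$ or $x\in\Omega_k$. Either property passes to $y$, so $y\in N_k$. If $d_0<0$, then $x\in N_0$ and $\rho(x)<1$ give $x_0\le-1$. Hence $y_0<-1$ and $y\in N_0\setminus P_0$.

*Case 2: $x\notin\Omega$.* Now $d_k>0$ implies $x_k\ge0$, and $d_k<0$ implies $x_k\le0$. Thus $y_k^+\ge x_k^+$ for every $k$, and $\rho(y)\ge\rho(x)$.

If $d_0>0$, then $x\in P_0\setminus\Omega$, so $x_0\ge0$. Hence $y_0>0$ and $y\in P_0\setminus N_0$. If $d_0<0$, then $x\in N_0\setminus\Omega$, so $x_0\le0$ and $\rho(x)\ge1$. Hence $y_0<0$, $\rho(y)\ge1$ and $y\in N_0\setminus P_0$.

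In both situations $y\notin\Omega$, and this also holds when $d_0=0$. Consequently $d_k>0$ gives $y_k>0$ and $y\in P_k\setminus N_k$, while $d_k<0$ gives $y_k<0$ and $y\in N_k\setminus P_k$. ∎

**Lemma 2.5.** *For every $y\in H$ there is $e\in\{\pm e_i:i\ge0\}$ that is strictly admissible at $y-te$ for all sufficiently small $t>0$. If $\|y\|\ge2$, one can also require $\langle y,e\rangle>0$.*

*Proof.* Use the first applicable rule.

1. If $y_k<0$ for some $k$, take $e=-e_k$.
2. If $\rho(y)>1$, take $e=e_k$ with $y_k>0$.
3. If $y_0>0$, take $e=e_0$. If $y_0<-1$, take $e=-e_0$.

The strict inequalities in these rules persist at $y-te$ for small $t$. They imply strict admissibility there, and also $\langle y,e\rangle>0$.

If none of the rules applies, then $-1\le y_0\le0$, $\rho(y)\le1$ and $\|y\|^2=y_0^2+\rho(y)^2\le2$. In particular $\|y\|<2$. Four possibilities remain.

4. If $y\in\Omega$, take $e=-e_k$ with $y\in\operatorname{int}\Omega_k$. For small $t$ we have $y-te\in\Omega_k\subseteq N_k\setminus P_k$.
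5. If $y_0<0$ and $\rho(y)=1$, take $e=-e_0$. Then $y-te\in N_0\setminus P_0$ for $0<t<-y_0$.
6. If $y_0=0$ and $\rho(y)>0$, take $e=e_k$ with $y_k>0$. Then $y-te\in P_k\setminus N_k$ for $0<t<y_k$.
7. If $y=0$, take $e=e_0$. Then $y-te\in P_0\setminus N_0$ for $0<t<1$. ∎

**Theorem 2.6.** *Assume Condition L, and let $K\subseteq H$ be convex with nonempty interior. There is an operator $T:H\to\mathcal L(H,Y)$ of the form (1.2) such that:*

*(a) $T$ is $C^\infty$ and Lipschitz in the operator norm;*

*(b) each criterion $a_n$ is $C^\infty$ and quasimonotone on $H$;*

*(c) $T$ is strictly $C$-pseudomonotone on $H$;*

*(d) neither Problem (I) nor Problem (III) has a solution on $K$.*

*Proof.* The assertions are preserved by translations and positive dilations of the variable. We may therefore assume that $K$ contains the closed ball of radius $3$ about $0$.

Let $E=\{x:\|x\|\ge3\}$. Choose a nondecreasing $\chi\in C^\infty(\mathbf R)$ that vanishes exactly on $(-\infty,4]$ and equals $1$ on $[9,\infty)$. Put
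$$a_0(x)=\chi(\|x\|^2)x,$$
$$a_{2i+1}(x)=\varepsilon_{2i+1}\theta_{N_i\cup E}(x)e_i,\qquad a_{2i+2}(x)=-\varepsilon_{2i+2}\theta_{P_i\cup E}(x)e_i.$$
By Lemma 1.2 we can choose $\varepsilon_n>0$, for $n\ge1$, so that the derivatives of $a_n$ of orders $0,\dots,n$ are bounded by $2^{-n}$. Since $a_0$ is smooth with bounded derivative, (a) follows. Each criterion is a nonnegative function times a monotone map, which proves (b).

By construction, $\langle T(x),d\rangle\in C$ if and only if both of the following hold:
$$\|x\|>2\ \Longrightarrow\ \langle x,d\rangle\ge0,\tag{2.1}$$
$$\|x\|<3\ \Longrightarrow\ d\text{ is admissible at }x.\tag{2.2}$$
Moreover, if $\|x\|<3$ and $d\ne0$ is strictly admissible at $x$, then $\langle a_n(x),d\rangle>0$ for some $n\ge1$.

(c) Suppose $d\ne0$ satisfies (2.1) and (2.2), and put $y=x+d$. If $\|x\|>2$, then (2.1) gives $\|y\|>\|x\|$. Hence $\|y\|>2$ implies $\|y\|>\|x\|$ in all cases, and then
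$$\langle y,d\rangle\ge\|y\|(\|y\|-\|x\|)>0.$$
Thus (2.1) holds at $y$.

If $\|y\|\ge3$, then $\langle a_0(y),d\rangle>0$ and all the other criteria vanish at $y$. If $\|y\|<3$, then $\|x\|<3$ as well. In that case $d$ is admissible at $x$, so it is strictly admissible at $y$ by Lemma 2.4. In both cases $\langle T(y),d\rangle\in C\setminus\{0\}$.

(d) Let $y\in K$. If $\|y\|>3$, then $x=3y/\|y\|$ lies in $K$ and is a predecessor of $y$.

If $\|y\|\le3$, take $e$ from Lemma 2.5 and put $x=y-te$ with $t>0$ small. When $\|y\|<2$, we have $\|x\|<2$. When $\|y\|\ge2$, the inequality $\langle y,e\rangle>0$ gives $\|x\|<\|y\|$ and $\langle x,e\rangle>0$. In either case $\|x\|<3$, condition (2.1) holds for $d=te$, and $d$ is strictly admissible at $x$. Hence $x\in K$ is a predecessor of $y$. Together with (c), this proves (d). ∎

**Remark 2.7.** By Remark 1.4, Theorem 2.6 shows that the closedness of the sets (1.1) cannot be omitted from [7, Theorem 2.3], even on the Hilbert ball with a constant cone and $A(x,u)=u$.

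The example can be made arbitrarily close to a monotone one. Indeed, $a_0$ is the gradient of a convex function. The other criteria vanish outside a ball contained in $K$, and multiplying them by any $\varepsilon>0$ preserves (a)–(d).

The failure concerns Pareto solutions only. Under Condition L no vector $\sum t_nc_n$ with $t\in\ell_1$ is interior to $C$, since that would force $\inf_n t_n>0$. So every point of $K$ solves the weak problems of [7].

When the outer map is allowed, finitely many criteria suffice. We identify $\mathcal L(H,\mathbf R^2)$ with $H\times H$.

**Theorem 2.8.** *Let $K$ be the closed unit ball of $H$, let $C=\mathbf R^2_+$, and let $T(x)=(x,x)$. There is a polynomial outer map $A$ such that:*

*(a) $A$ is jointly continuous for the weak topology on $K$ and the norm topology on $H\times H$;*

*(b) $(T,A)$ is $C$-pseudomonotone on $K$;*

*(c) neither Problem (I) nor Problem (III) has a solution.*

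*Proof.* We use a polynomial version of Kakutani's map [13] and its left inverse:
$$g(y)=(1-\|y\|^2,y_0,y_1,\dots),\qquad r(x)=(x_1,x_2,\dots).$$
Since $(1-s)^2+s\le1$ on $[0,1]$, we have $g(K)\subseteq K$. A fixed point of $g$ would have all coordinates equal and hence be zero, whereas $g(0)=e_0$. So $g$ has no fixed point.

The polynomial
$$\sigma(y,x)=\|\Lambda(y-r(x))\|^2+\|x-g(r(x))\|^2$$
is nonnegative and vanishes exactly when $x=g(y)$. Define
$$A(y,(u,u'))=\bigl(\Lambda(y-u)+\sigma(y,u)(u-g(u)),\ -\sigma(y,u)\Lambda(y-u)\bigr).$$
This map depends on $y$ only through $\Lambda y$, and (a) follows from the compactness of $\Lambda$.

For $x\ne y$, the second component of $\langle A(y,T(x)),y-x\rangle$ is
$$-\sigma(y,x)\langle\Lambda(y-x),y-x\rangle,$$
which is negative unless $x=g(y)$. For $x=g(y)$ it is zero, and the first component is $\langle\Lambda(y-x),y-x\rangle>0$. Thus every $y\in K$ has exactly one predecessor, namely $g(y)$. Finally,
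$$\langle A(y,T(y)),y-g(y)\rangle=\bigl(\sigma(y,y)\|y-g(y)\|^2,\,0\bigr)\in C\setminus\{0\}.$$
This proves (b), and (c) follows. ∎

**Remark 2.9.** Two is the least possible number of criteria. Let $C=\mathbf R_+$, let $T$ be norm continuous, and assume the analogues of (a) and (b). The sets
$$\{y\in K:\langle A(y,T(x)),x-y\rangle\ge0\}$$
are weakly closed and contain $\Gamma(x)$. Fan's lemma [9] states that the values of a closed-valued KKM map on a compact convex set have a common point. Such a point $\bar x$ solves Problem (I). Replacing $x$ by $\bar x+t(x-\bar x)$, dividing by $t$ and letting $t\downarrow0$ shows that it also solves Problem (III).

## 3. An existence result with applications to VOPs

For continuous quasimonotone criteria, closedness of the sets (1.1) can be replaced by weak closedness of the zero set of each criterion. The proof combines a Galerkin limit in the manner of Brezis [5] with the use of normal directions familiar from quasiconvex programming [3]. For a single quasimonotone criterion no closedness is needed [2].

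**Theorem 3.1.** *Let $K\subseteq H$ be nonempty, bounded, closed and convex. For each $n\ge0$, let $a_n:H\to H$ be norm continuous and quasimonotone, and assume that $Z_n=\{x\in K:a_n(x)=0\}$ is weakly closed. Then there are $\bar x\in K$ and numbers $\lambda_n>0$ such that $\sum_n\lambda_n\|a_n(\bar x)\|<\infty$ and*
$$\sum_n\lambda_n\langle a_n(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in K.\tag{3.1}$$
*In particular, if these maps are the criteria of an operator (1.2), then $\bar x$ solves Problem (III).*

*Proof.* With the convention $\inf\emptyset=\infty$, put
$$w_n(x)=2^{-n}\min\Bigl\{1,\inf_{z\in Z_n}\|\Lambda(x-z)\|\Bigr\}\qquad(x\in K).$$
This function is weakly continuous. It vanishes exactly on $Z_n$, because $\Lambda$ is injective and $\Lambda Z_n$ is compact.

Set $b_n=w_na_n/\|a_n\|$ on $K\setminus Z_n$ and $b_n=0$ on $Z_n$. Each $b_n$ is norm continuous, with $\|b_n\|=w_n\le2^{-n}$. Hence $\sum_nb_n$ is norm continuous.

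Let $K_m$ be the convex hull of the first $m$ terms of a dense sequence in $K$. By Theorem 1.3 there is $x^m\in K_m$ with
$$\sum_n\langle b_n(x^m),y-x^m\rangle\ge0\quad\text{for all }y\in K_m.$$
Pass to a diagonal subsequence along which $x^m\rightharpoonup\bar x\in K$ and, for every $n$,
$$b_n(x^m)\rightharpoonup u_n,\qquad\langle b_n(x^m),\bar x-x^m\rangle\to\delta_n.$$
We have $\|u_n\|\le2^{-n}$ and $|\delta_n|\le2^{-n}\operatorname{diam}K$. Dominated convergence and density give
$$\sum_n\bigl(\delta_n+\langle u_n,y-\bar x\rangle\bigr)\ge0\quad\text{for all }y\in K.\tag{3.2}$$

If $a_n(\bar x)=0$, then $w_n(x^m)\to0$, so $u_n=0$ and $\delta_n=0$. In this case put $\lambda_n=1$.

Suppose $a_n(\bar x)\ne0$, and take any $d\in H$ with $\langle a_n(\bar x),d\rangle<0$. For every sufficiently small $t>0$, the point $y=\bar x+td$ satisfies
$$2\kappa:=\langle a_n(y),\bar x-y\rangle>0.$$
Fix such a $t$. Since $a_n$ is continuous and $K$ is bounded, there is $\eta>0$ such that
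$$|\langle a_n(y'),x-y'\rangle-\langle a_n(y),x-y\rangle|<\kappa\qquad(x\in K,\ \|y'-y\|\le\eta).$$
For large $m$ we have $\langle a_n(y),x^m-y\rangle>\kappa$. Therefore $\langle a_n(y'),x^m-y'\rangle>0$ for all these $y'$, and quasimonotonicity gives $\langle b_n(x^m),y'-x^m\rangle\le0$. Taking the supremum over $y'$ yields
$$\langle b_n(x^m),y-x^m\rangle\le-\eta w_n(x^m).$$
Letting $m\to\infty$, we obtain
$$\delta_n+t\langle u_n,d\rangle\le-\eta w_n(\bar x)<0.\tag{3.3}$$

The left side of (3.3) is negative for all small $t>0$, so $\delta_n\le0$. Now (3.2) with $y=\bar x$ forces $\delta_n=0$ for every $n$.

Thus (3.3) says that $\langle u_n,d\rangle<0$ whenever $\langle a_n(\bar x),d\rangle<0$. When $a_n(\bar x)\ne0$, this implies $u_n=\lambda_na_n(\bar x)$ for some $\lambda_n>0$. Inequality (3.2) becomes (3.1), and $\sum_n\lambda_n\|a_n(\bar x)\|=\sum_n\|u_n\|<\infty$.

By (3.1), no $y\in K$ makes all the numbers $\langle a_n(\bar x),y-\bar x\rangle$ nonpositive and one of them negative. This proves the last assertion. ∎

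Consider now the VOP of minimizing $(f_0,f_1,\dots)$ over $K$. A point $\bar x\in K$ is *efficient* if no $y\in K$ satisfies $f_n(y)\le f_n(\bar x)$ for all $n$ with at least one strict inequality. A differentiable function $f$ is *pseudoconvex* if $f(y)<f(x)$ implies $\langle\nabla f(x),y-x\rangle<0$. Such a function is quasiconvex and has a pseudomonotone gradient [14].

**Corollary 3.2.** *Let $K\subseteq H$ be nonempty, bounded, closed and convex.*

*(a) If every criterion of an operator (1.2) is norm continuous and pseudomonotone on $H$, then Problems (I) and (III) have a common solution on $K$.*

*(b) If every $f_n:H\to\mathbf R$ is $C^1$ and pseudoconvex, then the VOP has an efficient point satisfying (3.1) with $a_n=\nabla f_n$ and all $\lambda_n>0$.*

*Proof.* The zero set of a continuous pseudomonotone map $a:H\to H$ equals
$$\{x:\langle a(y),y-x\rangle\ge0\text{ for all }y\in H\}.$$
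One inclusion is pseudomonotonicity. For the other, take $y=x-ta(x)$, divide by $t$ and let $t\downarrow0$. The displayed set is weakly closed, so Theorem 3.1 applies in both parts.

(a) By contraposition, pseudomonotonicity of $a_n$ also gives
$$\langle a_n(x),y-x\rangle>0\ \Longrightarrow\ \langle a_n(y),y-x\rangle>0.$$
Hence Definition 1.1(a) holds, and the solution of Problem (III) solves Problem (I).

(b) Let $\bar x$ satisfy (3.1), and suppose some $y\in K$ shows that it is not efficient. Quasiconvexity gives $\langle\nabla f_n(\bar x),y-\bar x\rangle\le0$ for all $n$, and pseudoconvexity makes at least one of these inequalities strict. This contradicts (3.1). ∎

**Remark 3.3.** On the unit ball, the criteria in Theorem 2.6 satisfy every hypothesis of Theorem 3.1 except weak closedness of their zero sets. That hypothesis therefore cannot be dropped, even if the vector operator is also smooth and strictly $C$-pseudomonotone. For countably many continuous criteria on $H$, pseudomonotonicity of each criterion guarantees a Pareto solution, while pseudomonotonicity of the vector operator in the sense of [7] does not. Our counterexamples do not address the case of finitely many criteria with $A(x,u)=u$.
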